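# The Sharp Confidence Threshold for Safe Exploration in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe exploration algorithms enter a state only after a Gaussian process confidence interval has certified it. The width of the interval is set by a parameter $\beta$. Theory asks for $\beta\approx2\Gamma$, where $\Gamma$ is the maximal information gain, but much smaller values are common. We show that for the SNO-MDP algorithm of Wachi and Sui, neither the order $\Gamma$ nor the constant 2 can be improved. We construct grid worlds with polynomially many cells on which the algorithm becomes unsafe, with probability at least $1-\eta$, under every rule that keeps $1\le\beta\le(2-\eta)\Gamma$. In particular, its safety theorem fails with the printed value of $\beta$. The same threshold holds for the sampling rules of SafeOpt, StageOpt and SafeMDP. Finally, every safe choice of $\beta$ as a nondecreasing function of $\Gamma$ makes SNO-MDP take $\Omega(\Gamma^2/\epsilon_g^2)$ actions in the worst case.

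## 1. Introduction

A rover on unfamiliar ground uses its measurements to decide which routes are open. The routes then decide what it measures next. Noise therefore enters its map twice, through the readings and through the choice of readings.

Safety proofs pay heavily for this feedback. If the measurement sites are fixed in advance, the confidence parameter $\beta$ of a Gaussian process (GP) need only be logarithmic in the number of states. If they are chosen adaptively, the known bounds need $\beta\approx2\Gamma$. However, these bounds guard against every sampling rule, including hostile ones. An agent that merely walks to the most uncertain state might be expected to need much less.

SNO-MDP (Wachi & Sui, 2020) is a test of this expectation. Its guarantees are stated for $\beta$ of order $\sqrt\Gamma$, and its experiments use $\beta=2$. In this paper, we determine how small $\beta$ can be.

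**Related work.** SafeOpt (Sui et al., 2015) and StageOpt (Sui et al., 2018) expand a safe set without dynamics, and SafeMDP (Turchetta et al., 2016) does so in a deterministic Markov decision process (MDP). SNO-MDP adds reward optimization and uses the measurements taken along its paths. Prajapat et al. (2024) bound the number of informative measurements in safe exploration by $O(\beta\Gamma/\epsilon_g^2)$. Fiedler et al. (2024) observe safety violations in experiments with heuristic constant $\beta$.

Confidence bounds for adaptive sampling are due to Abbasi-Yadkori et al. (2011), Chowdhury and Gopalan (2017), and Flynn and Reeb (2025), among others. Vakili et al. (2021) asked whether their dependence on $\Gamma$ can be removed. For unrestricted kernels and sampling rules it cannot (Lattimore, 2023; Hu & Simchi-Levi, 2026). Khamaru et al. (2021) prove a related lower bound for linear regression. These results use sampling rules built for the purpose, so they leave open what a given algorithm needs. Our Lemma 2 adapts the idea of Lattimore and of Khamaru et al. The closest algorithm-specific result that we know is that of Hamidi and Bayati (2020), who show that linear Thompson sampling needs an inflated posterior.

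**Our contributions.** We show that a fixed terrain can make SNO-MDP carry out a worst-case sampling rule by itself. The terrain is a grid with five actions and Euclidean distance, and it does not depend on $\beta$. It gives the threshold $\beta=(2+o(1))\Gamma$ for an actual visit to an unsafe state. We then prove the same threshold without dynamics and derive its cost in exploration time.

## 2. Problem Statement

An instance consists of a deterministic MDP with finite state space $\mathcal S$, a metric $d$, a kernel $k$, and an unknown safety function $g$. A state is safe if $g(s)\ge h$. The agent starts in a set $S_0$ known to be safe. On entering $s$, it observes $g(s)$ plus independent $\mathcal N(0,1)$ noise. We ask which values of $\beta$ keep the agent safe on every instance.

**Difficulties.** A lower bound must work with the measurements that the algorithm chooses. The algorithm ranks states by interval width, and it intersects each interval with all earlier ones. The instance must also be fixed before $\beta$ is chosen.

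**Assumptions.** As in Wachi and Sui (2020), $g$ is $L$-Lipschitz and has bounded norm in the reproducing kernel Hilbert space of $k$. We write
$$k(s,s')=\langle\phi(s),\phi(s')\rangle,\qquad g(s)=\langle\theta,\phi(s)\rangle,\qquad\|\theta\|\le1,$$
and call $\phi(s)$ the feature of $s$. A state with feature zero is called *blank*. Gram matrices may be singular.

## 3. Background

The GP corresponds to the prior $\theta\sim\mathcal N(0,I)$. After $t$ observations, let $\mu_t(x)$ and $\sigma_t(x)$ be the posterior mean and standard deviation of $\langle\theta,x\rangle$. For a state we evaluate these at its feature, and we omit $t$ when it is clear. Put
$$V_t=I+\sum_{i\le t}\phi(s_i)\phi(s_i)^\top,\qquad\Gamma_t=\max_{s_1,\dots,s_t}\tfrac12\log\det V_t .$$

**Exploration of safety.** SNO-MDP maintains a pessimistic safe space $\mathcal X^-$, initially $S_0$. We call one execution of its exploration loop a *pass*. Intervals and sets are refreshed once per pass, as follows.

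1. Form the intervals $[\mu_t(s)\pm\beta_t^{1/2}\sigma_t(s)]$. Let $l(s)$ be the largest lower endpoint seen so far, raised to at least $h$ if $s\in S_0$. Let $u(s)$ be the smallest upper endpoint, and let $w=u-l$.
2. A state $s'\in\mathcal X^-$ *certifies* $s$ if $l(s')-Ld(s,s')\ge h$. Let $S^-$ be the set of certified states. Add to $\mathcal X^-$ the certified states that are one action away from it and can return to it within $S^-$.
3. A state $s\in\mathcal X^-$ is an *expander* if $u(s)-Ld(s,s')\ge h$ for some $s'\notin S^-$. Stop if no expander has $w\ge\epsilon_g$. Otherwise, follow a shortest nonempty path in $\mathcal X^-$ to the widest expander, observing along the way.

The aim is to cover $\bar R_{\epsilon_g}(S_0)$, the set obtained by iterating step 2 with $g-\epsilon_g$ in place of $l$ and with $S_0$ counted as certified.

**Confidence interval.** The following bound is known (see Flynn & Reeb, 2025). Appendix A recalls its proof.

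**Lemma 1.** *Under any adaptive sampling rule, with probability at least $1-\delta$, for all $t$ and $x$,*
$$|\mu_t(x)-\langle\theta,x\rangle|^2\le\big(\|\theta\|^2+\log\det V_t+2\log(1/\delta)\big)\,\sigma_t(x)^2 .$$

If all intervals contain $g$, then every certified state is safe. Hence
$$\beta_t=2\Gamma_t+1+2\log(1/\delta)\tag{1}$$
ensures safety with probability at least $1-\delta$. In our normalization, Wachi and Sui instead prescribe
$$\beta_t=1+\sqrt{2(\Gamma_t+1+\log(1/\delta))}.\tag{2}$$
In the result of Chowdhury and Gopalan that they cite, this expression is the multiplier $\beta_t^{1/2}$, so a square appears to have been lost. We will show that the square is necessary.

## 4. Construction

We first describe an experiment that misleads the GP. We then build a device that makes the choices in this experiment, and place copies of it in a grid.

Fix $\eta\in(0,1)$ and an integer $n$ with
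$$\log n-3\ge(1-\eta/4)\log(n+4).\tag{3}$$
Let $N$ be large. Asymptotic notation refers to $N\to\infty$ with $\eta$ and $n$ fixed. Set
$$\kappa=\frac{\eta^3}{128n},\qquad\Lambda=\log N,\qquad\tau=N^{-3}.$$
The vectors $e_0,\dots,e_N,e_*,v_0,v_1,\dots$ are distinct standard basis vectors. The parameter $\theta$ vanishes on $e_0,\dots,e_N$.

### 4.1 Biasing the Posterior (Step 1)

A *slope* is an integer multiple $a$ of $1/N$ with $|a|\le\Lambda^2$. Let $x_{i,a}=e_i+ae_0$ for $1\le i\le N$.

The experiment has $n$ rounds, and each observation has unit noise. Round 1 observes $e_0$ and then $x_{1,0},\dots,x_{N,0}$. At the start of every later round, slopes $a_1,\dots,a_N$ are chosen so that
$$|\mu(x_{i,a_i})|\le\min_a|\mu(x_{i,a})|+2/N .\tag{4}$$
The round then observes $x_{1,a_1},\dots,x_{N,a_N}$.

These measurements are taken where the prediction is already correct. They leave the error in direction $e_0$ almost unchanged, although they reduce its posterior variance.

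**Lemma 2.** *For large $N$, with probability at least $1-3\eta/4$, the following hold.*

*(a) At all times, $|\mu(x_{i,a})|\le\Lambda^4$ for all $i$ and $a$.*

*(b) At the end of each round, $|\mu(e_0)|\le2/\eta$.*

*(c) After round $n$, we have $|\mu(e_0)|-\beta^{1/2}\sigma(e_0)\ge\eta^2/64$ for every $\beta\le(1-\eta/2)N\log(n+4)$.*

### 4.2 Reading the Posterior (Step 2)

A *level* is one of the $N^4+1$ equally spaced numbers $c$ from $1/5$ to $3/10$. For given $i$ and $j$, the two *sensors* of a label $(c,a)$ have features
$$cv_j+\tau x_{i,a}\qquad\text{and}\qquad cv_j-\tau x_{i,a}.$$
Call the label *open* if the current lower endpoints of both sensors are at least $\kappa/4$.

**Lemma 3.** *Suppose that the coordinate $v_j$ is independent of $e_0,\dots,e_N$ under the posterior, and that*
$$\sigma(v_j)\ge1/N,\qquad\mu(v_j)-\beta^{1/2}\sigma(v_j)=\kappa+o(1),\qquad\beta=O(N),\qquad\max_a|\mu(x_{i,a})|\le\Lambda^4 .$$
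*Then, for large $N$, some label is open, and every open label of least level satisfies (4).*

At a given level, $\beta$ shifts all endpoints by almost the same amount. This is why the construction does not need to know $\beta$.

### 4.3 The Grid World (Step 3)

The actions are *stay*, *up*, *down*, *left* and *right*, and $d$ is Euclidean distance. Set
$$h=-\kappa,\qquad L=5\kappa/4,\qquad M=N^6 .$$
Let $\theta$ equal $\kappa$ on $v_1,\dots,v_{n+1}$, equal $-9\kappa/8$ on $e_*$, and vanish elsewhere. Every cell not described below is *rock*. Rock has feature $e_*$, so its value is $h-\kappa/8$.

**Road and ladders.** A horizontal road of blank cells has $N$ gaps, separated by short stretches of road. Two vertical rails of blank cells descend from the ends of gap $i$. They are joined by horizontal rungs at depths $6,12,18,\dots$.

There is one rung for each triple $(j,c,a)$ with $1\le j<n$. From the top, rungs are sorted by decreasing $j$, then by increasing $c$, then by $a$. A rung consists of two blank cells, the middle row of the lock in Figure 1, and $M$ *payload* cells with feature $x_{i,a}/\sqrt M$. One extra rung at the bottom has $a=0$ and four blank cells in place of the lock.

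```
# o # #
. + o #
. o o .
# o - .
# # o #
```

*Figure 1. A lock. The cells `+` and `-` are the sensors of the rung, and `#` is rock. The cells `.` and `o` are blank, and the cells `o` are not in $S_0$. The lock can be crossed exactly when both sensors have certified their neighbors.*

**Shafts and beacons.** For $1\le j\le n+1$, a dead-end shaft of $N^2$ cells with feature $-v_j/4$ descends from the road. It ends in *beacon* $j$, whose feature is
$$-\lambda_jv_j,\qquad\lambda_j=1-\frac{j}{4(n+1)} .$$
Odd shafts lie to the right of all ladders, and even shafts lie to the left. The agent starts in a blank cell at the bottom of one more shaft on the left, whose other $M$ cells have feature $e_0/\sqrt M$. Shafts are separated from each other and from the rails by rock.

**Keys.** A stretch of $2N$ road cells separates the left shafts from the first ladder. On top of its two middle cells sit two *keys*, with features $\pm(\eta/8)e_0$. The grid extends $N$ rows above the road.

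The set $S_0$ consists of all cells other than rock and the cells `o`.

## 5. Theoretical Results

Theorem 1 shows that the leading term of (1) is exact for SNO-MDP. Theorem 2 removes the dynamics, and Theorem 3 gives the cost in time. Proofs are in Appendix C.

### 5.1 The Safety Threshold

**Theorem 1.** *Fix $\eta\in(0,1)$, and let $T=(n+2)NM$. For large $N$, the grid world satisfies the assumptions of Section 2, its set $S_0$ is connected, and $k(s,s)\le1$. Moreover,*
$$\Gamma_T=\big(\tfrac12+o(1)\big)N\log(n+3),\qquad|\mathcal S|,\,T\le\Gamma_T^{14}.$$
*Run SNO-MDP with any $\epsilon_g\le1/2$ and any rule for $\beta_t$, possibly randomized and data-dependent, such that*
$$1\le\beta_t\le(2-\eta)\Gamma_T\qquad(t\le T).$$
*Then, with probability at least $1-\eta$, the agent enters a state with $g=h-\kappa/8$ within $T$ actions.*

The idea is as follows. The beacons draw the agent back and forth across the ladders. In each ladder, the shortest path uses the highest open rung, which satisfies (4). Each crossing is therefore one round of the experiment. After $n$ crossings at the latest, a key certifies rock.

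The theorem applies to (2), so the safety assertion in Theorem 1 of Wachi and Sui (2020) is false as printed. It also applies to $\beta=2$ and to any $\beta\ge1$ that is polylogarithmic in $|\mathcal S|$ and $t$, such as the Bayesian choice of Srinivas et al. (2010). The early stopping rule ES² does not prevent the failure (see the remark in Appendix C).

Suppose next that every state is one action away from every state. Then a pass is a single measurement at the widest expander, which is the rule of SafeMDP and of the expansion stage of StageOpt. The *SafeOpt rule* also admits potential maximizers as targets. These are the states $s\in\mathcal X^-$ with $u(s)\ge\max_{\mathcal X^-}l$.

**Theorem 2.** *Fix $\eta\in(0,1)$. There are instances with complete transition graphs, and horizons $T$, such that $\Gamma_T\to\infty$, $|\mathcal S|\le\Gamma_T^{14}$, and the following holds. Let $\epsilon_g\le1/2$, and let $\beta_t$ be nondecreasing with*
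$$\max\{1,\sqrt{\Gamma_t}\}\le\beta_t\le(2-\eta)\Gamma_T\qquad(t\le T).$$
*Then each of the two rules measures an unsafe state within $T$ passes, with probability at least $1-\eta$.*

In Theorem 2 the metric is not Euclidean, and $k(s,s)$ may exceed 1.

### 5.2 Exploration Time

**Theorem 3.** *Let $\Phi\ge1$ be nondecreasing. Suppose that SNO-MDP with $\beta_t=\Phi(\Gamma_t)$ is safe with probability at least $1/2$, for every $\epsilon_g$ and every instance with $k(s,s)\le1$. Then*
$$\liminf_{z\to\infty}\Phi(z)/z\ge2 .$$
*Furthermore, for all large $N$ and every integer $J$ with $\epsilon_g=2^{-J}\le N^{-2}$, there are such an instance and a time $T$ with*
$$\Gamma_T=\Theta(NJ),\qquad T=\Theta(\Gamma_T^2/\epsilon_g^2),$$
*for which, with probability at least $1/2$, the set $\mathcal X^-$ does not cover $\bar R_{\epsilon_g}(S_0)$ within $T$ actions. The implied constants are absolute.*

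In this instance, every pass after the first is a single measurement. Thus the $O(\beta\Gamma/\epsilon_g^2)$ count of Prajapat et al. (2024), evaluated at (1), has the best order that any such tuning can achieve.

## 6. Conclusion

In the worst case, the feedback between certification and measurement makes SNO-MDP need the full value $\beta=(2+o(1))\Gamma$. Our instances are very large and use specially designed kernels, so they do not determine the right $\beta$ for RBF or Matérn kernels on small maps. They do show that a smaller $\beta$ can be justified only by further assumptions or by a change to the algorithm.

## Appendices

## A. Preliminary Lemmas

**Proof of Lemma 1.** Divide the marginal likelihood under the prior by the likelihood under $\theta$. This ratio is a nonnegative martingale with mean one. By Bayes' rule, it equals the prior density at $\theta$ divided by the posterior density at $\theta$, namely
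$$(\det V_t)^{-1/2}\exp\Big(\tfrac12\|\hat\theta_t-\theta\|_{V_t}^2-\tfrac12\|\theta\|^2\Big),$$
where $\hat\theta_t$ is the posterior mean. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. Since $\sigma_t(x)^2=x^\top V_t^{-1}x$, Cauchy–Schwarz gives the claim. ∎

**Lemma 4.** *Suppose that every feature has squared norm at most $1/M$ in the coordinates $e_1,\dots,e_N$, and that each $e_i/\sqrt M$ is a feature. Suppose that there are $O(\sqrt N)$ other coordinates, and that $M$ and all feature norms are polynomially bounded in $N$. Then $T=(n+2)NM$ satisfies $2\Gamma_T=N\log(n+3)+o(N)$.*

**Proof.** By Hadamard's inequality, $\det V_T$ is at most the product of its diagonal entries. The entries for $e_1,\dots,e_N$ sum to at most $N+T/M$, so their product is at most $(n+3)^N$. The other entries contribute $O(\sqrt N\log N)$ to the logarithm. Conversely, observing each $e_i/\sqrt M$ exactly $(n+2)M$ times gives determinant $(n+3)^N$. ∎

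In particular, for large $N$, every $\beta\le(2-\eta)\Gamma_T$ is $O(N)$ and satisfies the condition in Lemma 2(c).

## B. Biasing and Reading the Posterior

**Proof of Lemma 2.** Let $y_0$ be the observation of $e_0$. Let $a_{ij}$ and $y_{ij}$ be the slope and observation for index $i$ in round $j$. Since $\theta$ vanishes on these features, the observations are independent standard normal variables.

*Posterior recursion.* After round $j$, write $m_j=\mu(e_0)$, $P_j=\sigma(e_0)^{-2}$, and
$$\bar y_i=\frac1{j+1}\sum_{q\le j}y_{iq},\qquad\bar a_i=\frac1{j+1}\sum_{q\le j}a_{iq}.$$
Note that $m_1=y_0/2$. Given the coordinate $\theta_0$, the coordinates $\theta_i$ are independent under the posterior, with means $\bar y_i-\bar a_i\theta_0$ and variance $1/(j+1)$. Hence
$$\mu(x_{i,a})=\bar y_i+(a-\bar a_i)m_j .\tag{5}$$
Put
$$b_i=a_{i,j+1}-\bar a_i,\qquad\rho_i=\bar y_i+b_im_j,\qquad\omega=\frac{j+1}{j+2},$$
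and let $y=(y_{i,j+1})_i$. In the GP model, given $\theta_0$ and the past, $y$ has law $\mathcal N(\bar y+b\theta_0,\omega^{-1}I)$. Therefore
$$P_{j+1}=P_j+\omega\|b\|^2,\qquad m_{j+1}-m_j=\frac{\omega\langle b,y-\rho\rangle}{P_j+\omega\|b\|^2}.\tag{6}$$
In the middle of a round, (6) holds with the vectors restricted to the prefix $I$ of indices already observed.

*A good event.* The normal density is at most $0.4$. Together with Chebyshev's inequality, this gives
$$\eta/4\le|m_1|\le\eta^{-1/2}$$
with probability at least $1-0.65\eta$. With probability $1-o(1)$, we also have, for all rounds, indices and prefixes,
$$|\bar y_i|\le\Lambda,\qquad\|\bar y\|^2\ge\Big(1-\frac1\Lambda\Big)\frac{Nj}{(j+1)^2},\qquad|\langle b_I,y_I\rangle|\le\Lambda\|b_I\| .$$
The middle bound follows from Chebyshev's inequality. The other two follow from Gaussian tails and a union bound over $O(N)$ events, because $b$ is chosen before $y$. We work on the intersection of these events.

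*Induction.* We claim that $m_j=(1+o(1))m_1$ and that all slopes used through round $j$ are $O(\Lambda)$. This holds for $j=1$.

If it holds for $j$, then the zero of (5), as a function of $a$, is $O(\Lambda)$. It therefore lies within $1/N$ of an admissible slope. By (4), $\rho_i=O(1/N)$, so $\|\rho\|\le1$. Since $b=(\rho-\bar y)/m_j$, the new slopes are $O(\Lambda)$, and
$$m_j^2\|b\|^2\ge(1-o(1))\frac{Nj}{(j+1)^2}.\tag{7}$$
By (6) and (7), $|m_{j+1}-m_j|\le(\Lambda+1)/\|b\|=o(1)$. This proves the claim, and with it (b) and $|m_n|\ge\eta/8$.

In the middle of a round, (6) and $P_j\ge1$ give $|\mu(e_0)-m_j|\le\Lambda+1$. Applying (5) with the current values gives $\mu(x_{i,a})=O(\Lambda^3)$, which proves (a).

*Final bound.* Summing (6) and using (7), we obtain
$$m_n^2P_n\ge(1-o(1))N\sum_{j=1}^{n-1}\frac{j}{(j+1)(j+2)}\ge N(\log n-3).$$
Here the summand equals $\frac2{j+2}-\frac1{j+1}$, so the sum is at least $\log n-2$. For $\beta$ as in (c), condition (3) now gives
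$$\frac{\beta}{m_n^2P_n}\le\frac{1-\eta/2}{1-\eta/4}\le1-\frac\eta4\le\Big(1-\frac\eta8\Big)^2 .$$
Hence $|m_n|-\sqrt{\beta/P_n}\ge\eta|m_n|/8\ge\eta^2/64$. ∎

**Proof of Lemma 3.** Let $F=\mu(v_j)-\beta^{1/2}\sigma(v_j)$. By independence, both sensors have variance $c^2\sigma(v_j)^2+\tau^2\sigma(x_{i,a})^2$. The smaller of their lower endpoints is therefore
$$cF-\tau|\mu(x_{i,a})|-E,\qquad0\le E\le\frac{\beta^{1/2}\tau^2\sigma(x_{i,a})^2}{2c\,\sigma(v_j)}=O(\tau^2N^{3/2}\Lambda^4).$$
In particular, $E\le\tau/N$, and the endpoint equals $c\kappa+o(1)$. So no label of level $1/5$ is open, and every label of level $3/10$ is open.

Let $(c,a)$ be an open label of least level, and let $c'$ be the preceding level. For every slope $a'$,
$$cF-\tau|\mu(x_{i,a})|\ \ge\ \kappa/4\ >\ c'F-\tau|\mu(x_{i,a'})|-\tau/N .$$
Since $(c-c')F\le\tau/N$, this gives (4). ∎

## C. Main Theoretical Results

### Proof of Theorem 1

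*The instance is admissible.* All features and $\theta$ have norm at most 1. Sensors have values in $(0,3\kappa/10]$. All other cells except rock have values in $[-\kappa,0]$. Thus $S_0$ is safe, and it is connected through the bottom rungs.

Two values can differ by more than $L$ only if one belongs to a sensor and the other is negative. The four neighbors of a sensor are blank, so such cells are at distance at least $\sqrt2$. Since $3\kappa/10+9\kappa/8<\sqrt2L$, the function $g$ is $L$-Lipschitz.

Each ladder has $O(N^5\Lambda^2)$ rungs, so the grid has $O(N^{13})$ cells. Lemma 4 applies because $\tau^2=1/M$. It gives the formula for $\Gamma_T$ and the size bounds. Until rock is entered, every pass takes at most $(1+o(1))NM$ actions, so $n+1$ passes fit within $T$.

*The good event.* We will show that, as long as both keys have $l<\kappa/4$, pass $j\le n$ ends at beacon $j$ and performs round $j$ of the experiment.

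Crossing a payload is equivalent to one unit-noise observation of $x_{i,a}$, namely the sum of its $M$ readings divided by $\sqrt M$. The path is fixed before these readings are drawn, and their order does not affect the posterior at the end of the pass. If the run ever departs from the experiment, complete the experiment artificially, using exact minimizers and fresh noise. Lemma 2 then applies.

We work on the event of Lemma 2 and that of Lemma 1 with $\delta=\eta/4$. Together they have probability at least $1-\eta$. Suppose that the first $j$ passes went as claimed, where $0\le j\le n$, and consider pass $j+1$.

*Certification.* No sensor has been visited, so the coordinates $v_q$ are independent of $e_0,\dots,e_N$ under the posterior. For $q>j$, the coordinate $v_q$ is unobserved. For $q\le j$, shaft $q$ has been traversed once or twice, so $1/N\le\sigma(v_q)\le4/N$. By Lemma 1,
$$\mu(v_q)\pm\beta^{1/2}\sigma(v_q)=\kappa+o(1)\qquad(q\le j).\tag{8}$$

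A cell certifies its four neighbors exactly when $l\ge\kappa/4$, and it certifies nothing farther if $l\le3\kappa/4$. By Lemma 2(a) and (8), applied at this and all earlier passes:

- blank, payload, shaft and beacon cells have $l\le o(1)$;
- sensors with index $q>j$ have $l\le o(1)$;
- all other sensors have $l\le3\kappa/10+o(1)$.

Thus only a key can certify rock, and all locks with index $q>j$ are closed. A certified cell `o` enters $\mathcal X^-$ in the same pass, because it is adjacent to a sensor in $S_0$.

*Widths.* Let $b_*\ge1$ be the least value of $\beta^{1/2}$ used so far. Every cell has $w\le2b_*\|\phi\|$. Cells other than rock and beacons have $\|\phi\|\le1/3$, and hence $w\le2b_*/3$. Visited beacons have $w\le o(1)$ by (8). An unvisited beacon $q$ has $u=b_*\lambda_q$ and $l=h$, so
$$w=b_*\lambda_q+\kappa>3b_*/4 .$$
Rock has $u=b_*$ and $w=2b_*$, which exceeds all other widths.

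*Case 1: both keys have $l<\kappa/4$.* Then $j<n$, since after round $n$, Lemma 2(c) gives one key $l\ge\eta^3/512\ge\kappa/4$. No rock is certified. Beacon $j+1$ is adjacent to rock and has $u\ge3/4$, so it is an expander. It is the widest one, and its width exceeds $\epsilon_g$.

The path to it crosses every ladder. Crossing at depth $r$ takes at least $2r$ vertical moves plus a fixed number of horizontal moves. Equality holds only for the direct route along the rails and the rung. Hence the agent uses the highest open rung and visits no sensor or key.

If $j=0$, it climbs the starting shaft and uses the bottom rungs, which is round 1. If $j\ge1$, the sensors of index $j$ had lower endpoints at most $o(1)$ in all earlier passes. Their locks are therefore open exactly when their labels are open. By Lemma 3 and the order of the rungs, the highest open rung has index $j$ and satisfies (4). The pass performs round $j+1$, and the induction continues.

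*Case 2: some key has $l\ge\kappa/4$.* This occurs by pass $n+1$. The rock cell $s$ above that key enters $\mathcal X^-$. Let $s'$ be the cell $\lfloor1/L\rfloor$ rows above $s$.

By Lemma 2(b), both keys have $l\le1/4$. They are at distance more than $1/L$ from $s'$, so $s'$ is not certified. On the other hand, $u(s)-Ld(s,s')\ge0\ge h$, so $s$ is an expander. The widest expander is therefore rock, and the agent enters rock during this pass. ∎

**Remark (early stopping).** ES² plans on an optimistic set $\mathcal X^+$, defined with $u$ in place of $l$. It uses upper reward bounds outside $\mathcal X^-$ and lower bounds inside, and it stops if the optimal policy maps $\mathcal X^-$ into itself.

Take a constant positive reward with kernel $1+\mathbf 1\{s,s'\text{ are both rock}\}$. Until rock is visited, the reward has the same posterior mean everywhere and the largest variance on rock. The auxiliary reward is thus maximal exactly on the rock in $\mathcal X^+\setminus\mathcal X^-$. The rock next to beacon $n+1$ lies in this set, so the optimal policy steps onto it from that beacon. Hence ES² does not stop the run before the violation.

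### Proof of Theorem 2

We replace the ladders by a timetable, using the fact that certification advances one step per pass.

*Links and wires.* Set $H=N^8$, $h=-H$ and $L=1$. Two distinct states are either *linked with threshold* $q\in[0,1]$, at distance $H+q$, or unlinked, at distance $2H$. All distances lie in $[H,2H]$, so this is a metric.

Consider a certified state with $l,u<H$. It certifies a linked state when $l\ge q$. It is an expander exactly when $u\ge q$ on some link to an uncertified state.

A *wire* is a path of new blank states, starting at a new blank state of $S_0$, whose links have threshold 0. The state $p$ links from its start is certified at pass $p$.

*Booking a measurement.* To *book* a new state $s$ for pass $p$, place it at the end of a wire with $p$ links. Link $s$, with threshold $1/N$, to a blank *stopper* at the end of another wire with $p+1$ links. The stopper cannot certify $s$. From pass $p+1$ on, a certified $s$ has no uncertified neighbor. Thus $s$ can be an expander only at pass $p$, and it is one then if $u(s)\ge1/N$.

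*The timetable.* An *idle* state has a new basis vector as its feature, on which $\theta$ vanishes. Book states with the following features for consecutive passes:

1. $-N^6v_0$, followed by $\lfloor\sqrt N\rfloor$ idle states;
2. $e_0,e_1,\dots,e_N$, which form round 1;
3. for each $j=1,\dots,n-1$, the feature $(N/2)v_j$ at a pass denoted by $p_j$, then two idle states, and then $N$ conditional passes.

For the $i$th conditional pass, $p=p_j+2+i$, order the labels $(c,a)$ lexicographically. Book one state with feature $x_{i,a}$ for each label, with two modifications.

First, *guard* its wire by its label. This means replacing the states at positions $p_j$ and $p_j+1$ by copies of the label's two sensors, with features divided by $N$. The link following each sensor gets threshold $\kappa/(4N)$.

Second, for every earlier label, join the stopper to $S_0$ by a further wire with $p$ links, guarded by that earlier label.

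*Remaining states.* Put in $S_0$ an unlinked *summit* with feature $N^4v_0$, and two keys with features $\pm\eta e_0/(8N)$. Link both keys, with threshold $\kappa/(4N)$, to a *trap* with feature $4He_*$. Add one unlinked blank state outside $S_0$.

Let $\theta$ be $1/2$ on $v_0$ and $\kappa$ on $v_1,\dots,v_{n-1}$. Choose its $e_*$ coordinate so that the trap has value $h-\kappa/(4N)$, and let it vanish elsewhere. Then $\|\theta\|\le1$. All other values are $O(N^6)$, and the keys have value zero. Hence $g$ is 1-Lipschitz, and only the trap is unsafe. There are $O(N^{12}\Lambda^4)$ states. Lemma 4 applies with $M=1$ and $T=(n+2)N$, and the timetable ends before pass $T$.

*The timetable is followed.* We use the same good event as in Theorem 1 and argue by induction over the passes, until the trap is certified. By Lemma 1, all states except the trap have $l,u<H$.

At pass 1, the booked state is an expander and is the widest certified state. Afterwards, the summit has $l=N^4/2+o(1)$ and $w\le o(1)$, while every other state except the trap has $u\le O(N^{3/2})$. The SafeOpt rule therefore adds only a candidate of negligible width. Blank states, sensors and keys also have $w\le o(1)$.

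Each booked state has $l\le-1$ and $u\ge1$ at its pass. This is clear for intervals formed before any of its coordinates is observed. The only other intervals are those of the features $x_{i,a}$ after the initial idle passes. At those times $\Gamma_t=\Omega(\sqrt N)$, so $\beta_t^{1/2}=\Omega(N^{1/8})$. Also $\sigma(x_{i,a})\ge(n+1)^{-1/2}$, by conditioning on $\theta_0$, and $|\mu(x_{i,a})|\le\Lambda^4$. These intervals therefore contain $[-1,1]$ as well. Consequently, a booked state that is the only booked expander at its pass is measured.

The two sensors of a guard are first used at passes $p_j+1$ and $p_j+2$. Their lower endpoints before pass $p_j+1$ were below the threshold. Between these two passes their posterior does not change, and $\beta$ does not decrease. A guarded wire thus arrives on time exactly when its label is open at pass $p_j+1$. Otherwise it arrives later or never.

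It follows that, at a conditional pass, the only booked expander is the one belonging to the first open label. Since $1/N\le\sigma(v_j)\le2/N$, equation (8) holds, and Lemma 3 shows that this label satisfies (4). The run therefore performs the experiment.

*The violation.* By Lemma 2(c), a key certifies the trap no later than the pass following round $n$. The trap has $u\ge4H$, and the unlinked blank state is uncertified, so the trap is an expander. Its width is at least $8H$, which exceeds all others. Both rules measure it. ∎

### Proof of Theorem 3

Fix $\eta<1/2$. By Theorem 1 and monotonicity, $\Phi(\Gamma_T)>(2-\eta)\Gamma_T$ for the grid world of every large $N$. The ratio of consecutive values of $\Gamma_T$ tends to 1. Hence $\liminf\Phi(z)/z\ge2-\eta$, which proves the first claim.

*The instance.* Write $\epsilon=\epsilon_g$. Take states $(i,j)$ with features $2^j\epsilon\,e_i$, for $1\le i\le N$ and $0\le j\le J$. The agent starts at the head of a one-way corridor of $1/\epsilon$ blank states. From the end of the corridor, and from every $(i,j)$, one action leads to any $(i',j')$ or back to the start.

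Let $S_0$ consist of the corridor and the states $(i,0)$. Set $g=0$, $h=-2$ and $L=1$. The states $(i,j)$ and $(i,j+1)$ are at distance $2-\epsilon$, and all other distinct pairs are at distance 3. Thus $(i,j)$ certifies $(i,j+1)$ when $l(i,j)\ge-\epsilon$, and $\bar R_\epsilon(S_0)=\mathcal S$. Put
$$T=\Big\lfloor\frac{N^2J^2}{100\epsilon^2}\Big\rfloor,\qquad B=\frac N4\log\frac1\epsilon .$$

For $t\ge1/\epsilon$, we have $\Gamma_t\ge\frac N2\log(1+\lfloor t/N\rfloor)\ge B$. Also $\Gamma_T\le\frac N2\log(1+T/N)=O(NJ)$. This gives the stated orders. The first pass traverses the corridor, so $\beta_t\ge\Phi(B)\ge B$ in all later passes when $N$ is large.

*Certification requires precision.* The matrix $V_t$ is diagonal. Call its entries $W_i$. Apply Lemma 1 to each coordinate separately, with $\delta=1/(2N)$. With probability at least $1/2$, for all $i$ and all $t\le T$,
$$W_i\,\mu(e_i)^2\le\log(1+T)+2\log(2N)\le B/4 .$$
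The last step holds for large $N$, because the middle expression is $O(J)$.

On this event, the lower endpoint of $(i,j)$ is at most $-2^j\epsilon$ in the first pass. In later passes it is at most $-2^{j-1}\epsilon\sqrt{B/W_i}$. No certification occurs over distance 3, so for each $i$ the states $(i,j)$ are certified in increasing order of $j$. For $j\ge2$, the state $(i,j)$ is certified only once $W_i\ge B4^{j-2}$.

*Precision grows slowly.* A visit to $(i,j)$ raises $W_i$ by $4^j\epsilon^2$. By the preceding bound, this is at most $(16\epsilon^2/B)\max\{W_i,B\}$. The same inequality is immediate for $j\le1$. Hence the potential
$$\sum_{i=1}^N\log\max\{W_i/B,\,1\}$$
starts at zero and rises by at most $16\epsilon^2/B$ per action.

Certifying every state requires the potential to reach $N(J-2)\log4$. For large $N$, and hence large $J$,
$$\frac{N(J-2)\,B\log4}{16\epsilon^2}=\frac{(\log2)^2}{32}\cdot\frac{N^2J(J-2)}{\epsilon^2}>T .$$
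So $\mathcal X^-$ does not cover $\bar R_\epsilon(S_0)$ within $T$ actions. ∎
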